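# A Five-Sixths Law for Distributed Range-Only Tracking of a Diffusing Target under Truncated Channel Estimation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how accurately a fixed network of range-only sensors can triangulate a target when the Rayleigh fading coefficients are known up to a truncated Gaussian relative error, as in the model of Tang et al. The $N$ nodes are identical and not coplanar, and the target moves isotropically with damped velocity. We prove that, at large times $k$, every estimator has mean-square position error at least of order $(\Delta/N)^{2/3}k^{5/6}/L$, where $\Delta$ bounds the relative error and $L$ is the radius of the network. A distributed algorithm that repeatedly elects the node with the largest reading attains this bound over lossy links, up to a constant and the aspect ratio of the deployment. With a budget of $k^{\gamma+o(1)}$ fixed-length packets, the best exponent of the time-averaged error is $\max\{5/6,1-\gamma\}$. For the undamped target simulated by Tang et al., no estimator improves on the prior prediction by more than a bounded factor.

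**Index Terms**—distributed state estimation, range-only tracking, channel fading, lower bounds, underwater wireless sensor networks.

## I. Introduction

Underwater wireless sensor networks (UWSNs) often locate a target from ranges alone. One node can tell how far away the target is, but its direction must be inferred from small differences between the ranges at several nodes. An error in a fading coefficient rescales the whole range, so it can easily hide these differences.

Kalman filtering with known fading coefficients is well understood [1], [2]. Tang et al. [3] allowed a truncated Gaussian relative error in the coefficients and proposed a distributed unscented filter, DUKF-Fc. Their mean-square boundedness theorem concerns a linearized model. It also assumes that the covariance due to channel error stays bounded, although this covariance is proportional to the squared predicted range. More recently, [4] treated imperfect channel knowledge for a stabilized linear plant. Impossibility results under multiplicative noise are known for unstable scalar systems [5], [6].

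Limits on localization and tracking are usually derived from Cramér–Rao inequalities [7], [8]. A diffusing target under a spatially extended detector array was studied in [9]. Noise with a sharp edge calls for different methods: extreme observations recover a rough boundary from $n$ samples at rate $n^{-1/3}$ [10], [11]. Those two works concern a single boundary. Triangulation requires the small offsets between $N$ boundaries that share one unknown rough motion. To our knowledge, its optimal accuracy has not been determined.

We solve this problem for the channel model of [3], with identical non-coplanar nodes and an isotropic target whose velocity is damped. The optimal mean-square error grows as $k^{5/6}$, with a coefficient proportional to $(\Delta/N)^{2/3}$ (Theorems 1 and 2). The exponent is $1/2$ with exact coefficients and $1$ with a smooth error law (Corollary 1).

The lower bound rotates the trajectory about an axis that moves from node to node, following the most informative readings. It builds on the van Trees inequality and its conditional forms [12], [13]. Deformations adapted to a random configuration also appear in Mermin–Wagner arguments [14]. The upper bound combines block extremes, as in [11], with max-consensus [15].

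We also address the underwater scenario of [3] and the energy scheduling question raised there. For its undamped target, all the measurements together reduce the error by at most a bounded factor (Theorem 3). For damped targets, we find the exact trade-off between the exponents of transmission energy and error (Theorem 4).

Section II gives the model and Section III the algorithm. Section IV proves the matching bounds, Section V treats the two applications, and Section VI concludes.

The following notation is used.

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $\otimes$ | Euclidean norm, Kronecker product |
| $J$ | The map $(a_1,a_2,a_3)\mapsto(-a_2,a_1,0)$ |
| $c,C$ | Positive constants depending only on the law of the target and an upper bound on $\Delta/\sigma_\varepsilon+1/(1-\Delta)$ |
| $O,o,\Omega,\Theta$, "large" | Asymptotics in time, which may depend on all parameters |
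| $\tilde O$ | $O$ up to powers of the logarithm of time |

## II. Problem Formulation

### A. Communication Graph

The nodes $1,\dots,N$ form a strongly connected directed graph. Their known positions $s_i\in\mathbb R^3$ are centered, so that $\sum_i s_i=0$. Put

$$
\Sigma=\frac1N\sum_i s_is_i^{\mathsf T},\qquad \ell^2=\lambda_{\min}(\Sigma),\qquad L=\max_i|s_i|.
$$

We call $L/\ell$ the aspect ratio.

### B. System Dynamics

The state $x_k=(p_k,\dot p_k)\in\mathbb R^6$ consists of position and velocity, and

$$
x_k=Fx_{k-1}+w_k,\qquad w_k\sim\mathcal N(0,Q),\quad Q\succ0. \tag{1}
$$

The initial state is Gaussian or deterministic. The range from node $i$ is $h_k^i=|p_k-s_i|$.

### C. Effects of Channel Fading

*1) Transmission Failure:* A packet sent over a link arrives within one step with probability at least $q>0$, independently of everything else.

*2) Measurement Fluctuation:* As in [3], the *reading* of node $i$ at time $k\ge1$ is the pair

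$$
z_k^i=\vartheta_k^i(h_k^i+v_k^i)+n_k^i,\qquad \hat\vartheta_k^i=(1+\varepsilon_k^i)\vartheta_k^i. \tag{2}
$$

Here $\vartheta$ is Rayleigh with scale $\sigma_\vartheta$, and $v,n$ are centered Gaussians with variances $\sigma_v^2>0$ and $\sigma_n^2$. The error $\varepsilon$ is $\mathcal N(0,\sigma_\varepsilon^2)$ conditioned on $[-\Delta,\Delta]$, where $0<\Delta<1$.

Dropping indices, the normalized reading is

$$
y=z/\hat\vartheta=e^{\xi}(h+\zeta),\qquad \xi=-\log(1+\varepsilon),\quad \zeta=v+n/\vartheta .
$$

The variable $\zeta$ is symmetric. Since $\mathbb P(\vartheta<x)\le x^2/(2\sigma_\vartheta^2)$, we have $\mathbb P(|\zeta|>x)=O(x^{-2})$. The density $g$ of $\xi$ is supported on an interval of length $\delta$, and on that interval

$$
c\Delta\le\delta\le C\Delta,\qquad c\le\Delta g\le C,\qquad |g'|/g\le C/\Delta. \tag{3}
$$

## III. Distributed Tracking by Elections under Channel Fading

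The following assumptions are used.

**Assumption 1:** The initial state and all noise and fading variables are mutually independent. The laws in (2) are the same at all nodes and times, and $\ell>0$.

**Assumption 2:** For some $T\ge0$ and $|\mu|<1$,

$$
F=\begin{bmatrix}1&T\\0&\mu\end{bmatrix}\otimes I_3,\qquad Q=Q_0\otimes I_3 .
$$

This is the constant-velocity model with drag. The velocity is a stable autoregression, and $p_k+T\dot p_k/(1-\mu)$ is a nondegenerate Gaussian random walk. Also, $F$ fixes every vector $(a,0)$. Hence, for $k\ge1$,

$$
\operatorname{Cov}(p_k)\succeq ckI_3,\qquad \mathbb E|x_k|^2\le Ck,\qquad \mathbb E|p_k-p_t|^2\le C|k-t|. \tag{4}
$$

The error scale will be

$$
W_k=(\Delta/N)^{2/3}k^{5/6}.
$$

The design has a simple motivation. At range $r$, the largest of $Nm$ readings falls short of the edge of its distribution by about $\Delta r/(Nm)$. Over $m$ steps the target moves about $\sqrt m$. These quantities balance at $m\approx(\Delta r/N)^{2/3}$. In a block of that length, nodes farther from the target are slightly more likely to hold the largest reading. The positions of successive winners therefore reveal the direction.

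**Algorithm 1: Tracking by Elections**

Run consecutive epochs, starting at time $1$. For an epoch starting at $\tau$, set $\nu=\lceil\sqrt\tau\rceil$ and $W=\lceil W_\tau/\ell\rceil$.

- **Step 1: Range Estimation** ($2\nu$ steps). Node 1 takes the median of $\nu$ normalized readings and clips it to $[\tau^{0.45},\tau^{0.51}]$. The result $\hat r$ is flooded for $\nu$ steps.
- **Step 2: Elections** ($W+\nu$ steps). Set $m=\lceil(\Delta\hat r/N)^{2/3}\rceil$ and cut the first $W$ steps into $B=\lfloor W/m\rfloor$ blocks of length $m$. For $m$ steps after block $b$, each node broadcasts the largest normalized reading of that block known to it, together with its owner. It records the final owner as $i_b$.
- **Step 3: Global Estimation.** Each node computes
$$
\Gamma=-\Sigma^{-1}\sum_{b=1}^B s_{i_b},\qquad \hat p=\hat r\,\Gamma/|\Gamma|,
$$
and outputs $\hat p$ throughout the next epoch. If $\Gamma=0$ or $\hat r$ did not arrive, it outputs zero.

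Each node sends at most one real number and one index per step.

## IV. Performance Analysis

We first give five lemmas. Lemmas 1–4 serve the lower bound, and Lemma 5 describes one election. Assumptions 1–2 hold throughout this section. Lemmas 1 and 2 allow any law of $\varepsilon$ on $(-1,\infty)$.

**Lemma 1:** Let $\mathcal J\le\infty$ be the Fisher information of the location family generated by $\xi$. The Fisher information of a reading about its range $h$ is at most

$$
\min\{\sigma_v^{-2},\,(6+\mathcal J)/h^2\}.
$$

*Proof:* Revealing $\vartheta$ and $n$ gives the first bound. For the second, put $v'=v/h$, $\vartheta'=h\vartheta$ and $\xi'=\xi+\log h$. Then

$$
z=\vartheta'(1+v')+n,\qquad \hat\vartheta=e^{-\xi'}\vartheta', \tag{5}
$$

and this map does not involve $h$. The independent variables $v',\vartheta',\xi'$ carry information $2,4,\mathcal J$ about $\log h$. Applying a fixed map cannot increase Fisher information. ∎

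A *label* of a reading is a function of its own $\xi$ and of independent randomness. Let $\bar{\mathcal I}_t^i$ be the Fisher information about the range in reading $(t,i)$, given its label and averaged over $p_t$.

**Lemma 2:** Let $k$ be large, let $1\le W\le ck$ be an integer, and put $\tau=k-W$. Let $a_\tau,\dots,a_k\in\mathbb R^3$ be functions of all the labels, with $|a_t|\le L$. Define

$$
\mathcal D=\sum_{t=\tau+1}^k\Big(|a_t-a_{t-1}|^2+\sum_i\bar{\mathcal I}_t^i\,|s_i-a_t|^2\Big).
$$

Every estimator based on all readings up to time $k$ satisfies

$$
\mathbb E|\hat p_k-p_k|^2\ge\frac{ck}{k/W+\mathbb E\mathcal D}. \tag{6}
$$

*Proof:* We may assume that $\hat p_k$ is square integrable. Let $\mathcal F$ contain all labels, any randomness used by the estimator, and the states and readings up to $\tau$. Let $\pi$ be the conditional joint density of the states and readings in $(\tau,k]$. Put

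$$
\mathbf J=I_2\otimes J,\quad \mathbf a_t=(a_t,0),\quad \phi_t=\frac{t-\tau}{W},\quad V_t=\phi_t\mathbf J(x_t-\mathbf a_t),
$$

and let $S=-\sum_{t>\tau}V_t^{\mathsf T}\nabla_{x_t}\log\pi$. The field $(V_t)$ has zero divergence, so integration by parts gives

$$
\mathbb E\{(p_k-\hat p_k)S\mid\mathcal F\}=\mathbb E\{J(p_k-a_k)\mid\mathcal F\}. \tag{7}
$$

The required integrability follows from Gaussian moments and the bound $\sigma_v^{-2}$ in Lemma 1.

Take the inner product of (7) with $Jp_\tau/|Jp_\tau|$ and average. By (4), the right side is at least

$$
\mathbb E|Jp_\tau|-C\sqrt W-L\ge c\sqrt k .
$$

By Cauchy–Schwarz, it remains to show that $\mathbb ES^2\le C(k/W+\mathbb E\mathcal D)$.

The dynamics contribute $S_0=\sum_t w_t^{\mathsf T}Q^{-1}(V_t-FV_{t-1})$ to $S$. Since $F\mathbf J=\mathbf JF$ and $F\mathbf a_t=\mathbf a_t$,

$$
V_t-FV_{t-1}=\phi_t\mathbf Jw_t+W^{-1}\mathbf J(Fx_{t-1}-\mathbf a_{t-1})-\phi_t\mathbf J(\mathbf a_t-\mathbf a_{t-1}).
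$$

The first term drops out of $S_0$ because $Q^{-1}\mathbf J$ is skew-symmetric. What remains is a sum of martingale differences. Thus

$$
\mathbb ES_0^2\le C\Big(k/W+\sum_t\mathbb E|a_t-a_{t-1}|^2\Big).
$$

Since $J$ is skew-symmetric, the derivative of $h_t^i$ along the field is

$$
\phi_t\frac{(p_t-s_i)^{\mathsf T}J(p_t-a_t)}{h_t^i}=\phi_t\frac{(p_t-s_i)^{\mathsf T}J(s_i-a_t)}{h_t^i}.
$$

Its modulus is at most $|s_i-a_t|$. Given the states and labels, the scores of the readings are independent and centered. Therefore

$$
\mathbb E(S-S_0)^2\le\mathbb E\sum_{t,i}\bar{\mathcal I}_t^i|s_i-a_t|^2,
$$

which completes the proof. ∎

A reading thus costs nothing when the axis passes through its node. The next lemma identifies the readings worth visiting. Put $\lambda=N/(\Delta\sqrt k)$.

**Lemma 3:** There are labels, and independent *resolutions* $\rho_t^i\ge\sigma_v$ determined by them, such that for $k/2\le t\le k$ and $x>0$,

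$$
\bar{\mathcal I}_t^i\le(\rho_t^i)^{-2},\qquad \mathbb P(\rho_t^i\le x)\le C\lambda x/N. \tag{8}
$$

*Proof:* Let $[\xi_-,\xi_+]$ be the support of $g$, and set

$$
f(\xi)=\log\frac{\xi-\xi_-}{\xi_+-\xi}.
$$

Use the label $\Lambda=f(\xi)+U$, where $U$ is independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. By (3), $\mathbb P(e^{|\Lambda|}\ge x)\le C/x$.

Given $\Lambda$, the density of $\xi$ is proportional to $\psi^2$, where

$$
\psi=\sqrt g\,\cos\big(\pi(\Lambda-f)/2\big)\quad\text{on }\{|f-\Lambda|\le1\}.
$$

The function $\psi$ vanishes at both ends of this interval. On the interval, $f'=(2+2\cosh f)/\delta$ is within constant factors of $e^{|\Lambda|}/\Delta$. Together with (3), this gives

$$
\mathcal J=\frac{4\int(\psi')^2}{\int\psi^2}\le Ce^{2|\Lambda|}/\Delta^2 .
$$

By (4), the density of $p_t$ is at most $Ck^{-3/2}$, so $\mathbb E(h_t^i)^{-2}\le C/k$. Lemma 1 now gives (8) with $\rho=\max\{\sigma_v,\,c\Delta\sqrt k\,e^{-|\Lambda|}\}$. ∎

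**Lemma 4:** For these labels and large $k$, the points $a_t$ can be chosen so that $\mathbb E\mathcal D\le CL^2W\lambda^{4/3}$.

*Proof:* Put $\bar\rho=\lambda^{-1/3}$. Write $t_e$ and $\rho_e$ for the time and resolution of a reading $e$ in $(\tau,k]$. For distinct readings define

$$
d(e,e')=\max\{\rho_e^2,\rho_{e'}^2,|t_e-t_{e'}|\}.
$$

Divide the readings into three classes:

- $e$ is *coarse* if $\rho_e>\bar\rho$.
- $e$ is *dominated* if it is not coarse and some $e'\ne e$ has $\rho_{e'}\le\rho_e$ and $|t_e-t_{e'}|\le\rho_e^2$.
- Otherwise, $e$ is an *anchor*.

Any two anchors satisfy $d(e,e')=|t_e-t_{e'}|>0$. At the time of each anchor, let $a_t$ be the position of its node. Interpolate linearly between anchors, and keep $a_t$ constant before the first and after the last. If there are no anchors, take $a_t=0$.

The anchors contribute nothing to the measurement part of $\mathcal D$. Summing (8) over dyadic ranges shows that the coarse readings contribute at most $CL^2W\lambda/\bar\rho$ in expectation.

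A gap of length $j$ between consecutive anchors costs at most $4L^2/j$. There are at most $W/\bar\rho^2$ gaps longer than $\bar\rho^2$, so these cost at most $4L^2W/\bar\rho^4$ in total. Both bounds so far are $CL^2W\lambda^{4/3}$.

Each shorter gap, and each dominated reading, costs at most $4L^2/d(e,e')$ for an associated ordered pair with $d(e,e')\le\bar\rho^2$. Each ordered pair is used at most twice.

By independence and (8), the expected number of ordered pairs with $d\le x^2$ is at most $CW(2x^2+1)\lambda^2x^2$. There are none when $x<\sigma_v$. Summing over $x=2^{-j}\bar\rho\ge\sigma_v$ bounds the remaining expected cost by

$$
CL^2W\lambda^2\big(\bar\rho^2+O(\log k)\big)\le CL^2W\lambda^{4/3}. \qquad ∎
$$

For the upper bound, consider an epoch starting at a large time $\tau$. Write $r_t=|p_t|$, $u_t=p_t/r_t$, $r=r_\tau$ and $u=u_\tau$. Call an event *negligible* if its probability decays faster than every power of $\tau$. By (4) and Gaussian tails, outside a negligible event,

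$$
r\le\sqrt\tau\log\tau,\qquad |p_t-p_{t'}|\le\sqrt{|t-t'|}\log\tau\quad(t,t'\le2\tau). \tag{9}
$$

**Lemma 5:** Condition on a trajectory satisfying (9) and $r\ge\tau^{0.45}$. Let $\mathcal B$ be a block in the epoch whose length $m$ is within a factor $2$ of $(\Delta r/N)^{2/3}$. The owner $i^*$ of its largest normalized reading satisfies

$$
\mathbb P(i^*=i)=\frac1N\Big(1-\sum_{t\in\mathcal B}\alpha_t\,u_t^{\mathsf T}s_i\Big)+O(r^{-0.6}). \tag{10}
$$

The numbers $\alpha_t\ge0$ do not depend on $i$, and

$$
\frac{cN}{\Delta r}\Big[\exp\Big(-\frac{CN}{\Delta r}\sum_{t'\in\mathcal B}|p_{t'}-p_t|\Big)-o(1)\Big]\le\alpha_t\le\frac{CN}{\Delta r}. \tag{11}
$$

All error terms are uniform over such trajectories and blocks.

*Proof:* The epoch has length $O(\tau^{5/6})$, so (9) gives $r_t=(1+o(1))r$. Replace $\zeta$ by zero whenever $|\zeta|>r/4$. This changes the winner with probability $O(m/r^2)=O(r^{-4/3})$.

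Shift every $\xi$ by the same constant so that $g$ is supported on $[-\delta,0]$. The winner then maximizes

$$
Y_t^i=\log(h_t^i+\zeta_t^i)+\xi_t^i .
$$

Let $M_t$ be the maximum over all nodes and all times in $\mathcal B\setminus\{t\}$. By (3) and $\mathbb E|\zeta|=O(1)$, for $x\ge0$,

$$
\mathbb P(Y_{t'}^j>\log r_t-x)\le\frac C\Delta\Big(x+\frac{|p_{t'}-p_t|+O(1)}r\Big). \tag{12}
$$

In the other direction, $|h_{t'}^j-r_t|=O(r^{1/3}\log r)$. Any reading with $\zeta\ge0$ and $\xi\ge-r^{-0.6}/2$ therefore has $Y\ge\log r_t-r^{-0.6}$. Hence

$$
\mathbb P(M_t<\log r_t-r^{-0.6})\le\exp(-\Omega(r^{1/15})). \tag{13}
$$

Let $E_t^i=\{Y_t^i>M_t\}$. For fixed $i$, these events are disjoint. Their union coincides with $\{i^*=i\}$ unless some $E_t^i\cap E_t^j$ with $j\ne i$ occurs. Since $Y_t^j$ is independent of $E_t^i$, (12) and (13) give

$$
\mathbb P(E_t^i\cap E_t^j)\le O(r^{-0.6})\,\mathbb P(E_t^i)+\exp(-\Omega(r^{1/15})).
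$$

Consequently, $\mathbb P(i^*=i)=\sum_t\mathbb P(E_t^i)+O(r^{-0.6})$.

With fresh independent copies of $\xi$ and the truncated $\zeta$, put $\Pi_t(x)=\mathbb P(x+\xi>M_t)$. Then

$$
\mathbb P(E_t^i)=\mathbb E\,\Pi_t(\log(h_t^i+\zeta)),\qquad \Pi_t'(x)=\mathbb E\,g(M_t-x).
$$

The density of $M_t$ is at most $Nm\sup g$, and $g$ has bounded variation. Thus $\Pi_t'$ is $O(m)$-Lipschitz. Moreover,

$$
\log(h_t^i+\zeta)=\log(r_t+\zeta)-\frac{u_t^{\mathsf T}s_i}{r_t+\zeta}+O(r^{-2}).
$$

Taylor's formula gives $\mathbb P(E_t^i)=\beta_t-\alpha_tu_t^{\mathsf T}s_i/N+O(m/r^2)$, where $\beta_t$ does not depend on $i$ and

$$
\alpha_t=N\,\mathbb E\,\frac{g(M_t-\log(r_t+\zeta))}{r_t+\zeta}.
$$

The remainders sum over $t$ to $O(r^{-2/3})$. Summing over $i$ as well shows that $\sum_t\beta_t=1/N+O(r^{-0.6})$. This proves (10), and (3) gives the upper bound in (11).

For the lower bound, restrict the expectation to

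$$
0\le\zeta\le\sqrt r,\qquad \log r_t-r^{-0.6}\le M_t\le\log r_t .
$$

The argument of $g$ then lies in $[-\delta,0]$. The first event has probability at least $1/3$ and is independent of the second. Each probability in (12) with $x=0$ is $o(1)$, so independence gives

$$
\mathbb P(M_t\le\log r_t)\ge\exp\Big(-\frac{CN}{\Delta r}\sum_{t'\in\mathcal B}|p_{t'}-p_t|-O(m/r)\Big).
$$

Subtracting (13) proves (11). ∎

**Theorem 1:** Under Assumptions 1–2, for large $k$, every estimator with access to all readings up to time $k$ satisfies

$$
\mathbb E|\hat p_k-p_k|^2\ge\frac cL\Big(\frac\Delta N\Big)^{2/3}k^{5/6}.
$$

*Proof:* Take $W=\lceil W_k/L\rceil$. Since $\lambda^{4/3}=k/W_k^2$, Lemma 4 gives $\mathbb E\mathcal D\le Ck/W$. The right side of (6) is therefore at least $cW$. ∎

**Theorem 2:** Under Assumptions 1–2, for large $k$, the output of Algorithm 1 at every node $i$ satisfies

$$
\mathbb E|\hat p_k^i-p_k|^2\le\frac C\ell\Big(\frac\Delta N\Big)^{2/3}k^{5/6}.
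$$

*Proof:* The estimate from the epoch starting at $\tau$ is used only at times $k\le\tau+3W$. By (4), it suffices to prove $\mathbb E|\hat p-p_\tau|^2\le CW$. Since $|\hat p|\le\tau^{0.51}$, negligible events contribute $o(1)$.

*Communication.* Each flood or election lasts $\Omega(\tau^{0.3})$ steps. Along a fixed path of fewer than $N$ links, the relevant value advances with probability at least $q$ per step. Failure anywhere in the epoch is thus negligible, and we analyze the algorithm with correct delivery.

*Range estimate.* Condition on a trajectory satisfying (9). During Step 1, $|h_t^1-r|\le\tau^{0.26}$. The event

$$
|\zeta|\le\tau^{0.26},\qquad \varepsilon\ge-\tau^{-0.22}
$$

has probability $1/2+\Omega(\tau^{-0.22})$ and forces $y\le r+\tau^{0.3}$. Using $\varepsilon\le\tau^{-0.22}$ instead forces $y\ge r-\tau^{0.3}$. By Hoeffding's inequality, the median is within $\tau^{0.3}$ of $r$ outside a negligible event.

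If $r<\tau^{0.45}$, the error is then at most $3\tau^{0.45}$. This case has probability $O(\tau^{-0.15})$ by (4), so it contributes $O(\tau^{0.75})=o(W)$. Otherwise $|\hat r-r|\le\tau^{0.3}$, and $m$ meets the condition of Lemma 5.

*Total signal.* For $1\le j\le\nu$, let

$$
D_j^2=W^{-1}\sum_t|p_{t+j}-p_t|^2,
$$

where $t$ runs over the first $W$ steps of Step 2. By (4), $\mathbb ED_j\le C\sqrt j$.

As $|\mu|<1$, the one-step increments of $p$ are an affine image of a standard Gaussian vector, with operator norm at most $C$. Hence $D_j$ is a $Cj/\sqrt W$-Lipschitz function of that vector. A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2K^2)}$ [16]. Since $W/\nu=\Omega(\tau^{1/3})$, we have $D_j\le C\sqrt j$ for all $j\le\nu$ outside a negligible event.

Now condition on such a trajectory and on $\hat r$. The average, over all times in the blocks, of the sum in (11) is at most

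$$
4\sum_{j<m}D_j\le Cm^{3/2}\le C\Delta r/N.
$$

Jensen's inequality therefore gives

$$
A:=\sum_t\alpha_t\ge\frac{cWN}{\Delta r},\qquad \frac{\alpha_t}A\le\frac CW. \tag{14}
$$

*Direction estimate.* The winners are conditionally independent. By (10),

$$
\mathbb E\Gamma=\sum_t\alpha_tu_t+O(Br^{-0.6}),\qquad
\mathbb E|\Gamma-\mathbb E\Gamma|^2\le B(\operatorname{tr}\Sigma^{-1}+o(1))\le\frac{4B}{\ell^2}.
$$

Put $\hat u=\Gamma/|\Gamma|$, with $\hat u=0$ if $\Gamma=0$. We have $|\hat u-u|\le2|\Gamma-Au|/A$ and $|u_t-u|\le2|p_t-p_\tau|/r$. Together with (14), these yield

$$
r^2\,\mathbb E|\hat u-u|^2\le\frac{C(\Delta/N)^{4/3}r^{10/3}}{\ell^2W}+\frac CW\sum_t|p_t-p_\tau|^2+O(r^{22/15}).
$$

Average over the trajectory. Since $\mathbb Er^{10/3}\le C\tau^{5/3}$, the first term is at most $CW_\tau^2/(\ell^2W)\le CW$. The second is at most $CW$ by (4), and the third is $O(\tau^{11/15})=o(W)$. The inequality $|\hat p-p_\tau|\le|\hat r-r|+r|\hat u-u|$ completes the proof. ∎

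**Corollary 1:** Keep Assumptions 1–2 but change the law of $\varepsilon$.

(a) If $\varepsilon=0$, the optimal mean-square error is $\Theta(k^{1/2})$. It is at least $c\sigma_v\sqrt{k/N}/L$ for large $k$.

(b) If $\xi$ has finite Fisher information, the optimal mean-square error is $\Theta(k)$.

*Proof:* Apply Lemma 2 with constant labels and $a_t=0$. In case (b), $\bar{\mathcal I}_t^i=O(1/k)$, so $W=\lfloor ck\rfloor$ gives the lower bound. The estimate zero attains it.

In case (a), $\mathcal D\le WNL^2/\sigma_v^2$, and $W=\lceil\sigma_v\sqrt{k/N}/L\rceil$ gives the lower bound. For the upper bound, the statistic

$$
-(2N\Sigma)^{-1}\sum_i s_i\big[(y_t^i)^2-|s_i|^2-\sigma_n^2/(\vartheta_t^i)^2\big] \tag{15}
$$

has mean $p_t$ given the trajectory and the fading coefficients. Its variance is $O(1+|p_t|^2)$ when all $\vartheta_t^i\ge\sigma_\vartheta$. Averaging it over such times among the last $j=\lceil\sqrt k\rceil$ gives error $O(k/j+j)$. If there is no such time, which is negligible, output zero. ∎

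The coefficient of $k^{5/6}$ thus falls as $N^{-2/3}$, whereas with exact coefficients that of $k^{1/2}$ cannot fall faster than $N^{-1/2}$.

Part (b) limits what can be proved about DUKF-Fc, which uses the law of $\varepsilon$ only through its variance. Smooth laws exist with the same mean, variance and bound as the truncated Gaussian. No analysis based on these three quantities alone can therefore guarantee an error of $o(k)$.

## V. Application to Underwater Tracking

### A. Target Tracking using UWSNs

The target simulated in [3] turns in the horizontal plane and follows an undamped constant-velocity model in depth. It falls outside Assumption 2, and a stronger obstruction applies.

**Theorem 3:** Under Assumption 1, let $F$ in (1) be any matrix for which

$$
\sum_k\mathbb E(1+|p_k|)^{-1}<\infty. \tag{16}
$$

There is $\theta>0$ such that, for every $k\ge1$, every matrix $G$ and every estimator $\hat G$ of $Gx_k$,

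$$
\mathbb E|\hat G-Gx_k|^2\ge\theta\,\mathbb E|Gx_k|^2 .
$$

The estimator may use all past and future readings.

*Proof:* Let $X=(x_1,x_2,\dots)$, and let $Z$ be the entire record. The laws of $X$ and $-X$ are equivalent, meaning that they have the same null sets. Indeed, they share a transition kernel and $x_1$ has a positive density.

The laws of a reading at any two ranges $h,h'$ are also equivalent, because $\sigma_v>0$. By (5), their total variation distance is $O(|\log(h/h')|)$, since $\log|v|$, $\log\vartheta$ and $\xi$ have densities of bounded variation. For the positions $p$ and $-p$, this distance is $O((1+|p|)^{-1})$.

By Kakutani's theorem [17], products of pairwise equivalent laws are equivalent if the total variation distances are summable. Condition (16) gives summability along almost every trajectory. Hence $(X,Z)$ and $(-X,Z)$ have equivalent laws.

Let $\psi>0$ be the minimum of $1$ and the density of the second law with respect to the first. Then

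$$
2\,\mathbb E|\hat G-Gx_k|^2\ge\mathbb E\,\psi\big(|\hat G-Gx_k|^2+|\hat G+Gx_k|^2\big)\ge2\,\mathbb E\,\psi|Gx_k|^2 .
$$

Choose $\theta$ with $\mathbb P(\psi<2\theta)\le1/12$. Gaussian vectors satisfy $\mathbb E|Gx_k|^4\le3(\mathbb E|Gx_k|^2)^2$. By Cauchy–Schwarz, the event $\{\psi<2\theta\}$ carries at most half of $\mathbb E|Gx_k|^2$, and the claim follows. ∎

For the target of [3], the depth is Gaussian with variance $\Theta(k^3)$. The terms in (16) are then $O(k^{-3/2}\log k)$. The optimal position and velocity errors are consequently $\Theta(k^3)$ and $\Theta(k)$, the same orders as with no sensors.

This loss is caused by the channel estimation error. With $\varepsilon=0$, averaging (15) over $j=\lceil k^{2/3}\rceil$ steps gives position error $O(k^3/j+kj^2)=O(k^{7/3})$. The constant $\theta$ can be extremely small, so Theorem 3 does not conflict with the 100-step simulations in [3].

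### B. Energy Issue

Suppose now that every packet has a fixed number of bits and a fixed energy cost, while sensing and computation are free. A protocol has *energy exponent* $\gamma$ if it always sends at most $k^{\gamma+o(1)}$ packets by time $k$. Its transmissions may be interactive and triggered by the data. Define

$$
\bar e_k^i=\frac1k\sum_{t=k+1}^{2k}\mathbb E|\hat p_t^i-p_t|^2 .
$$

**Theorem 4:** Under Assumptions 1–2, let $0<\gamma\le1$ and $\beta=\max\{5/6,1-\gamma\}$. Every protocol with energy exponent $\gamma$ has $\bar e_k^i\ge k^{\beta-o(1)}$ at every node. Some such protocol has $\bar e_k^i\le k^{\beta+o(1)}$ at every node.

*Proof of the lower bound:* By Theorem 1, it suffices to prove $\bar e_k^i=\Omega(k^{1-\gamma'})$ whenever $\gamma<\gamma'<1$.

Translate node $i$ to the origin, and let $Z$ contain its own readings and random seeds. What it receives by time $2k$, including senders and arrival times, takes at most $e^H$ values, with $H\le k^{\gamma+o(1)}$. Thus $Z$ determines a list of at most $e^H$ possible output sequences.

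Put $W=\lceil k^{1-\gamma'}\rceil$, and take $K=\lfloor k/W\rfloor$ disjoint windows of length $W$ in $(k,2k]$. Fix a small $\eta>0$. For $\omega\in\{0,1\}^K$, let $\phi_t^\omega$ rise linearly from zero to $\omega_j\eta\sqrt{W/k}$ and return symmetrically to zero on window $j$. Set it to zero elsewhere.

Let $\mathcal R_\omega$ rotate the position and velocity at time $t$ by $\phi_t^\omega$ about the vertical axis. This preserves all ranges from node $i$. Write $\mathsf P$ and $\mathsf P_\omega$ for the laws of $(X,Z)$ and $(\mathcal R_\omega X,Z)$.

The conditional law of $Z$ given the trajectory is the same under both. The rotated trajectory obeys (1), with $F$ multiplied by a rotation of angle $\phi_t^\omega-\phi_{t-1}^\omega$. The Kullback–Leibler divergence therefore satisfies

$$
\mathrm{KL}(\mathsf P\|\mathsf P_\omega)\le Ck\sum_t(\phi_t^\omega-\phi_{t-1}^\omega)^2\le C\eta^2K. \tag{17}
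$$

Let $\mathcal E_0$ be the event that $|Jp_t|\ge\sqrt k$ throughout $(k,2k]$. It is invariant under every $\mathcal R_\omega$. The rescaled position converges to a nondegenerate Brownian motion, so $\mathsf P(\mathcal E_0)\ge2c_1>0$ for large $k$.

The Varshamov–Gilbert bound [16] provides at least $e^{K/8}$ words with pairwise Hamming distance at least $K/4$. On $\mathcal E_0$, the corresponding rotated position sequences are more than $2c_2\eta\sqrt W$ apart in root-mean-square distance over $(k,2k]$, for an absolute $c_2>0$.

Let $\mathcal E_1\subseteq\mathcal E_0$ be the event that some listed output is within $c_2\eta\sqrt W$ of the position sequence. For each $(X,Z)$, at most $e^H$ of these words put $(\mathcal R_\omega X,Z)$ in $\mathcal E_1$. Hence $\mathsf P_\omega(\mathcal E_1)\le e^{H-K/8}$ for some $\omega$.

Suppose that $\bar e_k^i\le c_1c_2^2\eta^2W$. Markov's inequality gives $\mathsf P(\mathcal E_1)\ge c_1$, and data processing gives

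$$
\mathrm{KL}(\mathsf P\|\mathsf P_\omega)\ge c_1(K/8-H)-\log2 .
$$

Since $H=o(K)$, this contradicts (17) for small $\eta$ and large $k$.

*Proof of the upper bound:* We may take $\gamma\le1/6$. An epoch starting at $\tau$ now has length $W=\lceil\tau^{1-\gamma}\rceil$. It contains $B=\lfloor W/m\rfloor$ blocks of length $m=\lceil\tau^{1/3}\rceil$.

Each node retains the readings with $\hat\vartheta\ge\sigma_\vartheta$. In block $b$ it computes the largest retained value $Y_b^i$ of

$$
(1-\Delta)y=\chi(h+\zeta),\qquad \chi=\frac{1-\Delta}{1+\varepsilon}\le1,
$$

using zero if none is retained. It averages these values to obtain $\bar Y^i$, clips the average to $[-\tau,\tau]$, and rounds it to a multiple of $1/\tau$.

The $N$ averages are flooded on a fixed schedule, with every packet repeated $\lceil\log^2\tau\rceil$ times. Failure is negligible, and $\tilde O(k^\gamma)$ packets are sent by time $k$. Each node projects

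$$
-(N\Sigma)^{-1}\sum_i s_i\bar Y^i
$$

onto the unit ball to obtain $\hat u$. It outputs $\bar Y^1\hat u$ until the next update, or zero if delivery failed.

Condition on a trajectory satisfying (9). Outside a negligible event, each node and block has two properties:

- All retained readings have $|\zeta|\le\log\tau$.
- Some retained reading has $\chi\ge1-m^{-1}\log^2\tau$.

Condition on these properties too. The noises remain independent across nodes and blocks, and identically distributed across nodes.

Define $\tilde Y_b^i$ like $Y_b^i$, with $r_t$ in place of $h_t^i$. Both are within $\tilde O(\sqrt m+\sqrt\tau/m)=\tilde O(\tau^{1/6})$ of every $r_t$ in the block. In particular, $\bar Y^1=r+\tilde O(\sqrt W)$. If $r\le2\sqrt W\log\tau$, the squared error is already $\tilde O(W)$.

Otherwise, $r_t\ge r/2$ and $h_t^i-r_t=-u^{\mathsf T}s_i+\tilde O(\sqrt W/r)$. A reading that attains either maximum has $1-\chi=\tilde O(\tau^{1/6}/r)$. Comparing the two maxima at these readings gives

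$$
Y_b^i=\tilde Y_b^i-u^{\mathsf T}s_i+\tilde O(\sqrt W/r).
$$

Because $\sum_i s_i=0$, the vectors $\sum_i s_i\tilde Y_b^i$ are centered and have size $\tilde O(\tau^{1/6})$. They are independent across blocks. Thus

$$
r^2\,\mathbb E|\hat u-u|^2=\tilde O(W+\tau^{4/3}/B)=\tilde O(W+\tau^{5/3}/W)=\tilde O(W).
$$

Rounding and negligible events contribute $o(1)$. Holding the output adds $O(W)$ by (4). ∎

## VI. Conclusion

For identical non-coplanar range sensors and an isotropic damped target, the channel model of [3] leads to an optimal mean-square error of order $k^{5/6}$. Distributed elections attain it, together with the optimal dependence on network size and channel accuracy when the aspect ratio is bounded. A total of $k^{1/6+o(1)}$ fixed-length packets is necessary and sufficient to reach this exponent. For the undamped target of [3], no filter improves the order of the prior error.

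These results are asymptotic in time for a fixed network. The exact leading constant, damped targets with anisotropic noise, and channel errors correlated in time remain open.
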